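\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\tr}{\mathrm{trie}}
\newcommand{\cells}{\mathrm{cells}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\PLT}{\textsc{PLT}}

\title{On building probabilistic label trees from co-occurrence counts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The training cost of a probabilistic label tree (\PLT{}) depends on how the labels are jointly distributed. The tree, however, is often built from a summary of the data, such as the label frequencies or the label co-occurrence matrix. We ask how much is lost in this way, and how quickly the loss disappears when co-occurrences of higher order are counted.

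Suppose that there are $m$ labels, that each example has at most $k$ of them, and that the tree is chosen from the co-occurrence counts of all sets of at most $r$ labels. We prove that the best possible approximation ratio for the training cost, with no limit on computation, is $\Theta(1+\min\{k/r^2,\ \log m/\log(r+1)\})$ for all $m$, $k$ and $r$. In the worst case, therefore, counts of any fixed order improve on a balanced tree that ignores the data by only a constant factor. We also show that the order needed for ratio $1+\varepsilon$ on all $k$-sparse data is $\Theta(\min\{k,\sqrt{k\log(1/\varepsilon)}\})$, and that an exactly optimal tree requires order $k$.
\end{abstract}

\section{Introduction}

We study how to choose the tree in label tree methods for classification with many labels. Such methods place the labels at the leaves of a tree and train a classifier at every node. They include hierarchical softmax~\citep{MB05} and its multi-label version, probabilistic label trees (\PLT{}s)~\citep{J16}. \citet{BF19} defined the training cost of a \PLT{} and proved that minimizing it is NP-hard. They gave an $O(\log m)$ approximation for $m$ labels, a nearly optimal algorithm for multi-class data, and an exact algorithm for nested labels. None of these three algorithms needs more than the label frequencies. Summaries are common in practice too: \textsc{fastText} builds a Huffman tree from the frequencies~\citep{Joulin17}, and one variant of \textsc{Bonsai} clusters the rows of the co-occurrence matrix~\citep{KXB20}. This raises a question about information. How good a tree can be found if we know only how often each set of at most $r$ labels occurs together?

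We answer this question up to a universal constant. After defining the problem (Section~\ref{sec:def}), we show that for data with at most $k$ labels per example the best ratio is
\[
\Theta\left(1+\min\left\{\frac{k}{r^2},\ \frac{\log m}{\log(r+1)}\right\}\right).
\]
The two upper bounds are short (Section~\ref{sec:upper}). Our main contribution is the matching lower bound (Section~\ref{sec:lower}). It comes from two data sets with identical counts, each of which has a cheap tree, although no tree is cheap for both. It applies to randomized algorithms of any running time and needs no complexity assumption. We then turn to ratios close to one, which we characterize through polynomial approximation of the OR function (Section~\ref{sec:near}). Two consequences stand out. A constant ratio on $k$-sparse data with arbitrarily many labels requires order $\Theta(\sqrt k)$. On unrestricted data a constant ratio is possible exactly when $r=m^{\Omega(1)}$, even though estimating the cost of a single node up to a constant factor can require order $\Omega(\sqrt m)$.

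For binary trees, minimizing the training cost amounts to the merging problem of \citet{G15}, and also to minimizing the trie measure of a family of sets~\citep{GHSV07,A25}. \citet{BF19} note that their multi-class algorithm gives a ratio of order $k$ on $k$-sparse data, so our upper bounds were known for $r=1$. \citet{B21} observe that marginal frequencies can be misleading for a related depth objective. We know of no earlier lower bound for all methods based on co-occurrences, even for $r=2$. The closest work is the approximate inclusion--exclusion of \citet{LN90} and \citet{KLS96}, who estimate the size of one union from small intersections. Our bound $1+k/r^2$ is a direct application of the Chebyshev argument of \citet{LN90}. The lower bounds in those papers do not carry over, since one may be able to choose a good tree without knowing the costs of its nodes. Our construction borrows quadratically spaced support points from the dual polynomial of \citet{S08}, and the truncation of a product of interpolation formulas from \citet{Sm63}. Composed dual polynomials were restricted to sparse inputs earlier, by a different method, in~\citep{BT17,BKT18}.

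\section{Training cost and co-occurrence counts}
\label{sec:def}

The labels are $[m]=\{1,\dots,m\}$, where $m\ge2$, and logarithms are to base $2$. We identify an example with its set of labels $y\subseteq[m]$, which may be empty. A \emph{data set} $Y$ is a list $y_1,\dots,y_n$ of examples. It is \emph{$k$-sparse} if $|y_i|\le k$ for all $i$. Let $f_Y(S)$ be the number of examples that intersect $S\subseteq[m]$. The function $f_Y$ is monotone and subadditive.

A label tree $T$ is a rooted tree whose leaves are the labels. We write $L(v)$ for the set of labels below a node $v$, and $\deg_v$ for the number of its children. An example is used at the root and at every child of a node whose label set it intersects. Following \citet{BF19}, the \emph{training cost} is therefore
\[
c(T,y)=1+\sum_v \deg_v\,\ind{y\cap L(v)\ne\emptyset}\,,\qquad
c(T,Y)=n+\sum_v\deg_v\, f_Y(L(v))\,.
\]
Let $\OPT(Y)=\min_T c(T,Y)$. Contracting a node of degree one does not increase the cost, so we assume that there are no such nodes.

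\begin{definition}
Let $\hat Y(S)$ be the number of examples that contain $S$. The \emph{counts of order $r$} are the numbers $\hat Y(S)$ for $|S|\le r$, including $\hat Y(\emptyset)=n$. A \emph{rule of order $r$} maps these counts to a tree $T$, possibly at random. We define
\[
\rho(m,k,r)=\inf_{\text{rules of order }r}\ \ \sup_{k\text{-sparse }Y}\ \frac{\E\, c(T,Y)}{\OPT(Y)}\,.
\]
\end{definition}

Thus a rule of order $1$ sees the label frequencies, and a rule of order $2$ sees the co-occurrence matrix. Our main result follows by combining Theorems~\ref{thm:sparse}, \ref{thm:general} and~\ref{thm:lower} below.

\begin{theorem}
\label{thm:main}
For all $m\ge2$ and $k,r\ge1$ it holds, with universal constants, that
\[
\rho(m,k,r)=\Theta\left(1+\min\left\{\frac{k}{r^2},\ \frac{\log m}{\log(r+1)}\right\}\right).
\]
\end{theorem}

It is convenient to allow fractional and negative multiplicities. A \emph{measure} on a finite ground set $U$ assigns a rational mass $\mu(y)$, of either sign, to each $y\subseteq U$. We regard it also as a measure on any larger ground set. It is $k$-sparse if it is supported on sets of size at most $k$. We write $\mu=\mu^+-\mu^-$ for its positive and negative parts, and $\delta$ for the unit mass on the empty set. The quantities $f_\mu$, $c(T,\mu)$ and $\hat\mu(S)=\sum_{y\supseteq S}\mu(y)$ are defined by linearity. A nonzero nonnegative measure becomes a data set when denominators are cleared, and this does not affect ratios of costs.

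With $r$ fixed, two measures are \emph{equivalent}, written $\mu\equiv\nu$, if $\hat\mu(S)=\hat\nu(S)$ whenever $|S|\le r$. A measure \emph{vanishes below $i$} if $\hat\mu(S)=0$ whenever $|S|<i$. For measures $\mu$ and $\nu$ on disjoint ground sets $U$ and $V$, the measure $\mu*\nu$ puts mass $\mu(y)\nu(y')$ on $y\cup y'$. Its counts are
\begin{equation}
\label{eq:star}
\widehat{\mu*\nu}(S)=\hat\mu(S\cap U)\,\hat\nu(S\cap V)\,.
\end{equation}
Hence $*$ respects equivalence. Moreover, if $\mu$ vanishes below $i$ and $\nu$ vanishes below $j$, then $\mu*\nu$ vanishes below $i+j$.

Both of our lower bounds use the standard two-point argument.

\begin{lemma}
\label{lem:two}
If $Y_1\equiv Y_2$ are $k$-sparse data sets on $m$ labels, then
\[
\rho(m,k,r)\ge\frac{\OPT(Y_1+Y_2)}{\OPT(Y_1)+\OPT(Y_2)}\,.
\]
\end{lemma}
\begin{proof}
The output $T$ of a rule has the same distribution on both data sets. If the rule has ratio $\alpha$, then $\OPT(Y_1+Y_2)\le\E\,c(T,Y_1)+\E\,c(T,Y_2)\le\alpha\,(\OPT(Y_1)+\OPT(Y_2))$.
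\end{proof}

\section{Building a tree from the counts}
\label{sec:upper}

Each rule in this section computes an upper estimate of $f=f_Y$ from the counts. It then searches exhaustively for the tree of least estimated cost. We make no claim about running time.

\subsection{Sparse multi-label case}

\begin{proposition}
\label{prop:poly}
Let $q$ be a polynomial of degree at most $r$ with $q(0)=0$ and $1\le q(t)\le\alpha$ for $t\in[k]$. Then $\rho(m,k,r)\le\alpha$.
\end{proposition}
\begin{proof}
Write $q(t)=\sum_{j=1}^r a_j\binom tj$. The function
\[
\tilde f(S)=\sum_{i=1}^n q(|y_i\cap S|)=\sum_{j=1}^r a_j\sum_{A\subseteq S,\,|A|=j}\hat Y(A)
\]
is determined by the counts, and $f\le\tilde f\le\alpha f$. A tree that minimizes $n+\sum_v\deg_v\tilde f(L(v))$ therefore costs at most $\alpha\,\OPT(Y)$.
\end{proof}

\begin{theorem}
\label{thm:sparse}
It holds that $\rho(m,k,r)\le1+k/r^2$.
\end{theorem}
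\begin{proof}
For $k=1$ take $q(t)=t$. For $k\ge2$ we use the polynomial of \citet{LN90},
\[
q(t)=\frac{z-Q_r\big(\frac{k+1-2t}{k-1}\big)}{z-1}\,,\qquad z=Q_r\Big(\frac{k+1}{k-1}\Big)\,,
\]
where $Q_r$ is the Chebyshev polynomial of degree $r$. Then $q(0)=0$. Since $|Q_r|\le1$ on $[-1,1]$, we have $1\le q\le1+2/(z-1)$ on $[1,k]$. Finally, $\frac{k+1}{k-1}=\cosh\theta$ for $\theta=\ln\frac{\sqrt k+1}{\sqrt k-1}\ge2/\sqrt k$, so $z=\cosh(r\theta)\ge1+2r^2/k$.
\end{proof}

\subsection{General multi-label case}

Without sparsity, large unions cannot be estimated well. It turns out to be enough to optimize the subtrees with at most $r$ leaves.

\begin{theorem}
\label{thm:general}
It holds that $\rho(m,k,r)\le4+4\lceil\log m\rceil/\log(r+1)$.
\end{theorem}
\begin{proof}
By inclusion--exclusion, the counts determine $f(A)$ for $|A|\le r$. Let $\tilde f(S)$ be the minimum of $n$ and of the sums $\sum_A f(A)$ over all partitions of $S$ into sets $A$ of size at most $r$. Then $\tilde f\ge f$, with equality on sets of size at most $r$. The rule minimizes $\tilde c(T)=n+\sum_v\deg_v\tilde f(L(v))$. It remains to exhibit a tree with small $\tilde c$.

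Replace each node of degree $j$ in an optimal tree by $j-1$ binary nodes. This gives a binary tree $T$ with $c(T,Y)\le2\,\OPT(Y)$, as in the proof of Lemma~1 of \citet{BF19}. By monotonicity, the sum of $f(L(v))$ over its non-root nodes is at most $2\,\OPT(Y)$. Let $\ell=\lfloor\log r\rfloor+1\ge\log(r+1)$, and classify the non-root nodes by their depth modulo $\ell$. Some class $X$ satisfies
\[
\sum_{v\in X}f(L(v))\le2\,\OPT(Y)/\ell\,.
\]
Delete the edge above every node of $X$. Each resulting piece occupies at most $\ell$ consecutive depths, so it contains at most $2^{\ell-1}\le r$ leaves of $T$. For the piece with top node $v$, let $A_v\subseteq L(v)$ be the set of these leaves. If $A_v$ is nonempty, let $T_v$ be the binary tree that the piece induces on $A_v$.

An internal node of $T_v$ is a node $v'$ of its piece, now with the label set $L(v')\cap A_v$. Hence all the trees $T_v$ together contribute at most $c(T,Y)-n$ to $\tilde c$. Join the trees $T_v$ with $v\in X$ by a balanced binary tree. Its depth is at most $\lceil\log m\rceil$, so its internal nodes contribute at most
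\[
2\lceil\log m\rceil\sum_{v\in X}f(A_v)\le4\lceil\log m\rceil\,\OPT(Y)/\ell\,.
\]
Finally, join the result to the tree of the root piece under a new root, if both exist. This contributes at most $2n\le2\,\OPT(Y)$. Adding $n$ and the three contributions gives the bound.
\end{proof}

\section{Lower bound on the approximation ratio}
\label{sec:lower}

We place a block of labels on every edge of a bipartite graph. A \emph{transversal} at a vertex is an example with one label from each incident edge. A tree can be cheap for the transversals at the left vertices, or for those at the right vertices, but not for both. We will hide which side is present in the data. To this end we show that a random transversal has the same counts as a small signed combination of examples that meet few edges on average. Such examples are cheap in both the left tree and the right tree.

\subsection{A single vertex}
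\label{sec:vertex}

Let $r$ and $d$ be powers of two, where $d$ will be the degree of the graph. Put
\[
K=128d\,,\qquad M=Kr^2\,,\qquad b=2^{23}r^6\,.
\]
Let $h\ge0$ be the largest integer with $(2b)^{2h}\le K$, and let $B=M/b^h$. Then $d/2^h\ge1$ and $B\ge2$ are powers of two. The labels seen by one vertex form the set
\[
W=[d/2^h]\times[B]\times(\{0,1\}\times[b])^h\,.
\]
We write its elements as $(g,\xi_0,\beta_1,\xi_1,\dots,\beta_h,\xi_h)$. We call $(g,\beta_1,\dots,\beta_h)$ the \emph{cell} of the element, and $(\xi_0,\dots,\xi_h)$ its \emph{position}. There are $d$ cells, each with $M$ elements. We encode the elements as binary strings by writing the coordinates in the order above. For $y\subseteq W$, let $\tr(y)$ be the number of distinct prefixes of its strings, and let $\cells(y)$ be the number of cells that it meets.

Let $P$ be the distribution of the following random transversal. Independently for $j=0,\dots,h$, let $\xi_j$ be a uniformly random function of $(g,\beta_1,\dots,\beta_j)$. From each cell, take the element at the resulting position. This element is uniformly distributed in its cell. Nearby cells share the first coordinates of their positions, which keeps the number of prefixes small. With independent positions, the argument would lose a factor of up to $\log\log m$.

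\begin{lemma}
\label{lem:trie}
If $y$ is in the support of $P$, then $\tr(y)\le7d\log(2b)$. If $y$ lies in a single cell, then $\tr(y)\le5K+4|y|\log r$.
\end{lemma}
\begin{proof}
In the first case, at most $2d$ prefixes end before $\xi_0$. Exactly $d2^{-h}\log B$ prefixes end within $\xi_0$, and exactly $d2^{j-h}\log(2b)$ end within $(\beta_j,\xi_j)$. By the choice of $h$,
\[
\log B\le\log K+2\log r\le(2h+3)\log(2b)\le3\cdot2^h\log(2b)\,.
\]
The total is thus at most $2d+3d\log(2b)+2d\log(2b)$.

In the second case, a prefix is determined by its length and its position bits. At most $\log d+1\le K$ prefixes have no position bit. For $1\le j\le\log K+2\log r$, at most two lengths give exactly $j$ position bits. Each of these lengths has at most $\min\{2^j,|y|\}$ prefixes. The values $j\le\log K$ contribute at most $4K$, and the others at most $4|y|\log r$.
\end{proof}

The next lemma is the main step of the lower bound. We prove it in Appendix~\ref{app}.

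\begin{lemma}
\label{lem:imitate}
Let $\omega(y)=1+\cells(y)+|y|/K$. There is an $M$-sparse measure $\mu$ on $W$ such that
\[
\mu\equiv P\qquad\text{and}\qquad\sum_y|\mu(y)|\,\omega(y)\le3\,.
\]
\end{lemma}

\subsection{Two data sets with the same counts}

Given permutations $\pi_1,\dots,\pi_d$ of $[N]$, consider the bipartite multigraph with $N$ vertices on each side in which edge $(v,j)$ joins the left vertex $v$ to the right vertex $\pi_j(v)$. We need a standard property of random graphs.

\begin{lemma}
\label{lem:graph}
If $\sqrt N\ge40d^2$, the permutations can be chosen so that every set $F$ of at most $\sqrt N$ edges touches at least $|F|/2$ vertices.
\end{lemma}
\begin{proof}
Choose the permutations independently and uniformly. If the property fails, some set of $x$ vertices, with $1\le x\le\sqrt N$, spans at least $2x$ edges. For a fixed set of $x$ vertices, at most $dx$ edges have their left end in it. Any $2x$ of these all have their right end in it with probability at most $(x/N)^{2x}$. So the failure probability is at most
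\[
\sum_{1\le x\le\sqrt N}\binom{2N}{x}\binom{dx}{2x}\Big(\frac xN\Big)^{2x}
\le\sum_{1\le x\le\sqrt N}\Big(\frac{e^3d^2x}{2N}\Big)^x\le\sum_{x\ge1}3^{-x}<1\,.\qedhere
\]
\end{proof}

\begin{theorem}
\label{thm:lower}
Let $\lambda=\min\{k/r^2,\ \log m/\log(r+1)\}$. Then $\rho(m,k,r)=\Omega(1+\lambda)$.
\end{theorem}
\begin{proof}
The ratio $\rho$ is at least $1$ and is nonincreasing in $r$. Rounding $r$ up to a power of two changes $\lambda$ by a factor of at most $4$. We may therefore assume that $r$ is a power of two and that $\lambda$ exceeds a large absolute constant.

\paragraph{Construction.}
Let $d$ be the largest power of two with $128d\le\lambda$, and take $W$, $P$ and $\mu$ from Section~\ref{sec:vertex}. Then $d\le M\le k$ and $|W|=dKr^2\le m^{2/\lambda}\log^2m$. Let $N$ be the largest power of four with $N|W|\le m$. Since $m\ge2^\lambda$ and $\lambda$ is large, we have $N\ge\sqrt m$ and $\sqrt N\ge40d^2$. Fix a graph as in Lemma~\ref{lem:graph}.

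We use the labels $[N]\times W$. The other $m-N|W|$ labels occur in no example. Number the cells by $[d]$. If $w$ is in cell $j$, we place the label $(v,w)$ on the edge $(v,j)$. We give it the \emph{left name} $(v,w)$ and the \emph{right name} $(\pi_j(v),w)$. The labels on the edges at any one vertex thus form a copy of $W$. For a measure $\nu$ on $W$, let $[\nu]_1$ be the sum of its copies at the left vertices, and let $[\nu]_2$ be the sum of its copies at the right vertices. Define
\[
Y_1=[P+\mu^-]_1+[\mu^+]_2\,,\qquad Y_2=[\mu^+]_1+[P+\mu^-]_2\,.
\]
Both measures are nonnegative and $k$-sparse. Since $P+\mu^-\equiv\mu^+$, we have $Y_1\equiv Y_2$.

\paragraph{Each data set has a cheap tree.}
Let $T_1$ be the complete binary tree in which the path to each used label spells its left name. Put $\Lambda=\log N+d\log(2r)$. An example costs at most one plus twice the number of prefixes of its names. The left names in an example of $[P]_1$ share their first $\log N$ bits, so such an example costs $O(\Lambda)$ by Lemma~\ref{lem:trie}.

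Now take a copy of any $y\subseteq W$ at a vertex on either side. It splits into $\cells(y)$ parts, each on a single edge. Within a part, the left names again share their first $\log N$ bits. By Lemma~\ref{lem:trie}, the cost of the copy is at most
\[
1+2\,\cells(y)(\log N+5K)+8|y|\log r=O(\Lambda)\,\omega(y)\,.
\]
The unused labels can go in a separate subtree under a new root, which adds at most $2$ per example. Lemma~\ref{lem:imitate} now gives $\OPT(Y_1)=O(N\Lambda)$. The tree of right names gives the same bound for $Y_2$.

\paragraph{No tree is cheap for both.}
Let $f$ be the function $f_{[P]_1+[P]_2}$, so that $f\le f_{Y_1+Y_2}$, and let $s=\sqrt N$. Consider a set $S$ of at most $s$ used labels. Let $x_e$ be the fraction of the labels on edge $e$ that lie in $S$. The random transversal at a vertex $v$ meets $S$ with probability at least $\max_{e\ni v}x_e$. For $\theta\ge0$, the set $F_\theta=\{e:x_e>\theta\}$ has at most $s$ edges. Hence
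\[
f(S)\ge\sum_v\max_{e\ni v}x_e=\int_0^1\#\{\text{vertices touched by }F_\theta\}\,d\theta\ge\frac12\sum_e x_e=\frac{|S|}{2M}\,.
\]
Let $T$ be any tree, and let $n_v$ be the number of used labels below its node $v$. By monotonicity, $f(L(v))\ge\min\{n_v,s\}/(2M)$. Put $\phi(x)=x\log\min\{x,s\}$, with $\phi(0)=0$. For an internal node $v$, summing over its children $v'$ with $n_{v'}>0$, we get
\[
\phi(n_v)-\sum_{v'}\phi(n_{v'})=\sum_{v'}n_{v'}\log\frac{\min\{n_v,s\}}{\min\{n_{v'},s\}}\le\deg_v\min\{n_v,s\}\,.
\]
Indeed, a term is zero if $n_{v'}\ge s$, and otherwise we apply $x\log(a/x)\le a$. Summed over the internal nodes, the left side telescopes to $\phi(NdM)=NdM\log s$. It follows that $c(T,Y_1+Y_2)\ge\frac14Nd\log N$.

By Lemma~\ref{lem:two},
\[
\rho(m,k,r)=\Omega\left(\frac{d\log N}{\log N+d\log(2r)}\right)=\Omega\left(\min\left\{d,\frac{\log N}{\log(2r)}\right\}\right)=\Omega(\lambda)\,.\qedhere
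\]
\end{proof}

\begin{remark}
The counts do not determine the optimal value either. The data sets $2Y_1$ and $Y_1+Y_2$ are equivalent, and their optimal costs differ by a factor of $\Omega(\lambda)$.
\end{remark}

\begin{remark}
Some methods represent each label by the sum of the feature vectors of its examples~\citep{P18,KXB20}. Give each example its own label vector as its feature vector. These sums are then the rows of the co-occurrence matrix, so any method that sees only these sums has worst-case ratio $\Omega(\min\{k,\log m\})$. On such data the features also determine the labels. With exact node probabilities and a threshold in $(0,1]$, the prediction cost of \citet{BF19} then equals the training cost, so Theorem~\ref{thm:lower} applies to it too.
\end{remark}

\section{Near-optimal trees}
\label{sec:near}

Let $\rho^*(k,r)=\sup_m\rho(m,k,r)$. Theorem~\ref{thm:main} gives $\rho^*(k,r)=\Theta(1+k/r^2)$, but it does not say how fast this ratio approaches one. That is governed by the error of polynomial approximation of the OR function,
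\[
\err(k,r)=\min_{\deg p\le r}\ \max_{t\in\{0,\dots,k\}}\big|p(t)-\ind{t\ge1}\big|\,.
\]
By interpolation, $\err(k,r)=0$ if and only if $r\ge k$.

\begin{theorem}
\label{thm:near}
If $\err(k,r)\le1/4$, then $\rho^*(k,r)\le1+8\,\err(k,r)$. If $1\le r<k$, then
\[
\rho^*(k,r)\ge1+\tfrac19\,\err(k-1,r-1)\,.
\]
\end{theorem}
\begin{proof}
For the upper bound, let $p$ attain $\err(k,r)$, and apply Proposition~\ref{prop:poly} to the polynomial $q=(p-p(0))/(1-2\,\err(k,r))$. We turn to the lower bound.

\paragraph{Construction.}
Put $\epsilon=2\,\err(k-1,r-1)\in(0,1]$. By linear programming duality, there is a rational function $\psi:\{0,\dots,k-1\}\to\mathbb{Q}$ that is orthogonal to all polynomials of degree at most $r-1$ and satisfies $\sum_t|\psi(t)|=1$ and $\psi(0)=\epsilon/2$. In particular, $2\psi^+$ and $2\psi^-$ are probability distributions. For a set $C$ of $k-1$ labels, let $\nu_C$ be the distribution of a uniformly random subset whose size is drawn from $2\psi^-$. Define $\nu'_C$ in the same way from $2\psi^+$. Then $\nu_C(\emptyset)=0$ and $\nu'_C(\emptyset)=\epsilon$. The probability that a random $t$-subset contains $S$ is a polynomial of degree $|S|$ in $t$. Therefore $\nu_C-\nu'_C$ vanishes below $r$.

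For a label $a\notin C$, let $\delta_a$ be the unit mass on $\{a\}$, and set
\[
J(a,C)=\delta_a*\nu_C+\nu'_C\,,\qquad J'(a,C)=\delta_a*\nu'_C+\nu_C\,.
\]
These measures are $k$-sparse. They are equivalent, because their difference $(\delta_a-\delta)*(\nu_C-\nu'_C)$ vanishes below $r+1$. Let $N$ be a power of three. For $i,j\in[N]$, take labels $a_i$ and $a'_j$ and disjoint sets $C_{ij}$ of $k-1$ further labels. Define the equivalent data sets
\[
Y_1=\sum_{i,j}\big(J(a_i,C_{ij})+J'(a'_j,C_{ij})\big)\,,\qquad
Y_2=\sum_{i,j}\big(J'(a_i,C_{ij})+J(a'_j,C_{ij})\big)\,.
\]
We keep $k$ and $r$ fixed, let $N\to\infty$, and put $\Lambda=3\log_3N$.

\paragraph{Each data set separately.}
Take a root with two complete ternary subtrees of $N$ leaves each. The leaves of the first are the labels $a'_j$. Give the $i$th leaf of the second two children: the label $a_i$, and a complete ternary tree over $C_{i1},\dots,C_{iN}$. Each $C_{ij}$ forms an arbitrary subtree.

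Up to an additive $O(k)$, a nonempty subset of $C_{ij}$ costs $2\Lambda$, with or without $a_i$. Together with $a'_j$ it costs $3\Lambda$, and $\{a'_j\}$ alone costs $\Lambda$. So $J(a_i,C_{ij})$ costs $(4-2\epsilon)\Lambda+O(k)$, and $J'(a'_j,C_{ij})$ costs $(5-2\epsilon)\Lambda+O(k)$. By symmetry,
\begin{equation}
\label{eq:sep}
\OPT(Y_1)+\OPT(Y_2)\le(18-8\epsilon+o(1))\,N^2\Lambda\,.
\end{equation}

\paragraph{Both data sets together.}
Fix any tree $T$ and write $c(\cdot)$ for the cost of a set of labels. Choose $i$, $j$ and $z\in C_{ij}$ uniformly, and put $a=a_i$ and $a'=a'_j$. Shrinking a nonempty subset of $C_{ij}$ to a random one of its elements cannot increase the cost of an example. By symmetry, that element is uniform in $C_{ij}$. Hence
\begin{equation}
\label{eq:joint}
\frac{c(T,Y_1+Y_2)}{N^2}\ge(2-\epsilon)\,\E\big[c(\{a,z\})+c(\{a',z\})+2c(\{z\})\big]+\epsilon\,\E\big[c(\{a\})+c(\{a'\})\big]\,.
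\end{equation}
Let $D(x)$ be the sum of the degrees of the ancestors of a leaf $x$. Let $D(x,x')$ be the corresponding sum over the common ancestors of $x$ and $x'$. Since $\deg_v\le3^{\deg_v/3}$, a uniformly random descent from the root reaches $x$ with probability at least $3^{-D(x)/3}$. In any tree, therefore,
\begin{equation}
\label{eq:kraft}
\#\{x:D(x)\le t\Lambda\}\le N^t\,.
\end{equation}
Fix $\gamma\in(0,1)$. By~\eqref{eq:kraft}, with probability $1-o(1)$ we have $D(a),D(a')\ge(1-\gamma)\Lambda$ and $D(z)\ge(2-\gamma)\Lambda$. Here and below, the $o(1)$ terms are uniform in $T$. We claim that also
\begin{equation}
\label{eq:five}
c(\{a,z\})+c(\{a',z\})\ge(5-3\gamma)\Lambda\qquad\text{with probability }1-o(1)\,.
\end{equation}
The left side is at least $D(a)+D(a')+2D(z)-D(a,z)-D(a',z)$. If $D(a,z)\le D(a',z)$, every common ancestor of $a$ and $z$ is an ancestor of $a'$. Then $D(a,z)\le D(a,a')$, while $D(a',z)\le D(a')$. Together with the symmetric case, this shows that the left side is at least
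\[
2D(z)+\min\{D(a),D(a')\}-D(a,a')\,.
\]
If $D(a,a')>5\Lambda$, the inequality in~\eqref{eq:five} is immediate. For fixed $a'$, the labels $a$ with $D(a,a')\le5\Lambda$ lie in at most $5\Lambda$ subtrees that hang off the path to $a'$. For such a label, $D(a)-D(a,a')$ is its value of $D$ within that subtree. By~\eqref{eq:kraft}, at most $5\Lambda N^{1-\gamma}=o(N)$ of these labels have $D(a)-D(a,a')\le(1-\gamma)\Lambda$. The same holds with $a$ and $a'$ exchanged. As $a$ and $a'$ are independent and uniform, \eqref{eq:five} follows.

Since $\gamma$ is arbitrary, \eqref{eq:joint} gives $\OPT(Y_1+Y_2)\ge(9(2-\epsilon)+2\epsilon-o(1))N^2\Lambda$. By~\eqref{eq:sep} and Lemma~\ref{lem:two},
\[
\rho^*(k,r)\ge\frac{18-7\epsilon}{18-8\epsilon}\ge1+\frac{\epsilon}{18}\,.\qedhere
\]
\end{proof}

\begin{corollary}
For $0<\varepsilon\le1/27$, the least $r$ with $\rho^*(k,r)\le1+\varepsilon$ is $\Theta(\min\{k,\sqrt{k\log(1/\varepsilon)}\})$. Moreover, $\rho^*(k,r)=1$ if and only if $r\ge k$.
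\end{corollary}
\begin{proof}
For $2^{-k}\le\varepsilon\le1/3$, the least $r$ with $\err(k,r)\le\varepsilon$ is $\Theta(\sqrt{k\log(1/\varepsilon)})$ (\citealp{BCWZ99}; see also \citealp{dW08}). For smaller $\varepsilon$ it is $\Theta(k)$, by monotonicity and because $\err(k,k)=0$. By Theorem~\ref{thm:near}, ratio $1+\varepsilon$ is achieved when $\err(k,r)\le\varepsilon/8$, and it requires $r\ge k$ or $\err(k-1,r-1)\le9\varepsilon$. This proves the first claim. The second follows from the same theorem, since $\err(k,r)=0$ for $r\ge k$ and $\err(k-1,r-1)>0$ for $r<k$.
\end{proof}

\section{Conclusions and future work}

We determined, up to a universal constant, how well the training cost of a \PLT{} can be minimized from co-occurrence counts of a given order. Frequencies suffice in the multi-class and nested cases. In general, no fixed order improves on the guarantee $O(\min\{k,\log m\})$ by more than a constant factor. On $k$-sparse data, order $\Theta(\sqrt k)$ gives a constant ratio, and order $k$ is needed for an optimal tree.

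Two questions remain open. The first is the exact value of $\rho^*(k,r)$, for which our constants are far apart already when $r=2$. The second is the order needed for ratio $1+\varepsilon$ on unrestricted data with $m$ labels. Our lower bound for this ratio uses many more than $k$ labels, so it does not settle that case.

\begin{thebibliography}{99}

\bibitem[Alanko et~al.(2025)]{A25}
J.~N. Alanko, R.~Becker, D.~Cenzato, T.~Gagie, S.-H. Kim, B.~Kodric, and N.~Prezza. The trie measure, revisited. In \emph{CPM}, 2025.

\bibitem[Baharav et~al.(2021)]{B21}
T.~Z. Baharav, D.~L. Jiang, K.~Kolluri, S.~Sanghavi, and I.~S. Dhillon. Enabling efficiency-precision trade-offs for label trees in extreme classification. In \emph{CIKM}, 2021.

\bibitem[Buhrman et~al.(1999)]{BCWZ99}
H.~Buhrman, R.~Cleve, R.~de~Wolf, and C.~Zalka. Bounds for small-error and zero-error quantum algorithms. In \emph{FOCS}, 1999.

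\bibitem[Bun and Thaler(2017)]{BT17}
M.~Bun and J.~Thaler. A nearly optimal lower bound on the approximate degree of $\mathrm{AC}^0$. In \emph{FOCS}, 2017.

\bibitem[Bun et~al.(2018)]{BKT18}
M.~Bun, R.~Kothari, and J.~Thaler. The polynomial method strikes back: tight quantum query bounds via dual polynomials. In \emph{STOC}, 2018.

\bibitem[Busa-Fekete et~al.(2019)]{BF19}
R.~Busa-Fekete, K.~Dembczy\'nski, A.~Golovnev, K.~Jasinska, M.~Kuznetsov, M.~Sviridenko, and C.~Xu. On the computational complexity of the probabilistic label tree algorithms. arXiv:1906.00294, 2019.

\bibitem[de~Wolf(2008)]{dW08}
R.~de~Wolf. A note on quantum algorithms and the minimal degree of $\varepsilon$-error polynomials for symmetric functions. arXiv:0802.1816, 2008.

\bibitem[Ghosh et~al.(2015)]{G15}
M.~Ghosh, I.~Gupta, S.~Gupta, and N.~Kumar. Fast compaction algorithms for NoSQL databases. In \emph{ICDCS}, 2015.

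\bibitem[Gupta et~al.(2007)]{GHSV07}
A.~Gupta, W.-K. Hon, R.~Shah, and J.~S. Vitter. Compressed data structures: dictionaries and data-aware measures. \emph{Theoretical Computer Science}, 387(3), 2007.

\bibitem[Jasinska et~al.(2016)]{J16}
K.~Jasinska, K.~Dembczy\'nski, R.~Busa-Fekete, K.~Pfannschmidt, T.~Klerx, and E.~H\"ullermeier. Extreme F-measure maximization using sparse probability estimates. In \emph{ICML}, 2016.

\bibitem[Joulin et~al.(2017)]{Joulin17}
A.~Joulin, E.~Grave, P.~Bojanowski, and T.~Mikolov. Bag of tricks for efficient text classification. In \emph{EACL}, 2017.

\bibitem[Kahn et~al.(1996)]{KLS96}
J.~Kahn, N.~Linial, and A.~Samorodnitsky. Inclusion-exclusion: exact and approximate. \emph{Combinatorica}, 16(4):465--477, 1996.

\bibitem[Khandagale et~al.(2020)]{KXB20}
S.~Khandagale, H.~Xiao, and R.~Babbar. Bonsai: diverse and shallow trees for extreme multi-label classification. \emph{Machine Learning}, 109, 2020.

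\bibitem[Linial and Nisan(1990)]{LN90}
N.~Linial and N.~Nisan. Approximate inclusion-exclusion. \emph{Combinatorica}, 10(4):349--365, 1990.

\bibitem[Morin and Bengio(2005)]{MB05}
F.~Morin and Y.~Bengio. Hierarchical probabilistic neural network language model. In \emph{AISTATS}, 2005.

\bibitem[Prabhu et~al.(2018)]{P18}
Y.~Prabhu, A.~Kag, S.~Harsola, R.~Agrawal, and M.~Varma. Parabel: partitioned label trees for extreme classification with application to dynamic search advertising. In \emph{WWW}, 2018.

\bibitem[Smolyak(1963)]{Sm63}
S.~A. Smolyak. Quadrature and interpolation formulas for tensor products of certain classes of functions. \emph{Soviet Mathematics Doklady}, 4:240--243, 1963.

\bibitem[\v{S}palek(2008)]{S08}
R.~\v{S}palek. A dual polynomial for OR. arXiv:0803.4516, 2008.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:imitate}}
\label{app}

\paragraph{Preparations.}
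Let $\|\nu\|=\sum_y|\nu(y)|$. Let $\|\nu\|_*$ be the least norm of a measure equivalent to $\nu$ on the same ground set. This minimum is attained, as it is the value of a rational linear program.

For measures $\mu$ on $U$ and $\nu$ on $V$, define $\mu\times\nu$ on $U\times V$ by adding mass $\mu(y)\nu(y')$ to the set $y\times y'$ for every pair $y,y'$. If $S_U$ and $S_V$ are the projections of $S\subseteq U\times V$, then $\widehat{\mu\times\nu}(S)=\hat\mu(S_U)\,\hat\nu(S_V)$. Thus $\times$, like $*$, is bilinear and respects equivalence. The norm $\|\cdot\|$ is submultiplicative under both operations.

Let $u_U$ be the uniform distribution on the singletons of $U$. We first show that it can be imitated by large sets of small total mass.

\begin{lemma}
\label{lem:newton}
Let $t\ge1$ be an integer, and let $|U|\ge tr^2$. There are measures $\sigma_1,\dots,\sigma_r$ on $U$ such that $u_U-\delta\equiv\sum_i\sigma_i$, each $\sigma_i$ is $ti^2$-sparse and vanishes below $i$, and
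\[
\sum_i\|\sigma_i\|\le\frac{44}{t}\,,\qquad\sum_i\sum_y|\sigma_i(y)|\,|y|\le22\,.
\]
\end{lemma}
\begin{proof}
Let $s_l=t(1+l^2)$ for $0\le l<r$. For a polynomial $p$ of degree less than $r$, Newton's interpolation formula reads
\[
p(1)=\sum_{i=0}^{r-1}\sum_{l=0}^i w_{il}\,p(s_l)\,,\qquad
w_{il}=\frac{\prod_{0\le j<i}(1-s_j)}{\prod_{0\le j\le i,\ j\ne l}(s_l-s_j)}\,.
\]
The inner sum is a multiple of an $i$th divided difference, so it is zero if $\deg p<i$.

We have $w_{00}=1$. Let $i\ge1$. Since $\prod_{j\ge1}(1+j^{-2})=\sinh(\pi)/\pi<4$, the numerator has absolute value at most $4t^i((i-1)!)^2$. The denominator has absolute value $t^i(i-l)!\,(i+l)!/2$ for $l\ge1$, and $t^i(i!)^2$ for $l=0$. Using $\binom{2i}{i}\ge4^i/(2\sqrt i)$, we obtain
\[
\sum_{l=0}^i|w_{il}|\le4((i-1)!)^2\sum_{l=-i}^{i}\frac1{(i-l)!\,(i+l)!}=\frac{4\cdot4^i}{i^2\binom{2i}{i}}\le8\,i^{-3/2}\,.
\]
Hence $\sum_{i,l}|w_{il}|\le1+8\zeta(3/2)<22$.

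Let $\tau_s$ be the uniform distribution on the $s$-subsets of $U$. For $0\le i<r$, define
\[
\sigma_{i+1}=\sum_{l=0}^i\frac{w_{il}}{s_l}\,(\tau_{s_l}-\delta)\,.
\]
The sparsity and both norm bounds follow from $t\le s_l\le t(i+1)^2$. Also $\hat\sigma_{i+1}(\emptyset)=0$. For $1\le|S|\le r$ we have $\hat\tau_s(S)=\binom{s}{|S|}/\binom{|U|}{|S|}=s\,p_S(s)$, where $p_S$ is a polynomial of degree $|S|-1$. Thus $\hat\sigma_{i+1}(S)=\sum_l w_{il}\,p_S(s_l)$. This is zero when $|S|\le i$, and its sum over $i$ is $p_S(1)=\hat u_U(S)$.
\end{proof}

Suppose that $\nu$ is a measure on $V$ of total mass zero, and that $|U|\ge tr^2$. Then $\delta\times\nu=0$, so $u_U\times\nu\equiv(\sum_i\sigma_i)\times\nu'$ for every $\nu'\equiv\nu$. Consequently,
\begin{equation}
\label{eq:average}
u_U\times\nu\ \text{ is equivalent to a }\ tr^2|V|\text{-sparse measure of norm at most }\ 44\,\|\nu\|_*/t\,.
\end{equation}

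\paragraph{Expanding the transversal.}
Let $W_\ell=(\{0,1\}\times[b])^\ell$, so that $W_0$ is a single point. Let $P_0$ be the unit mass on the set $W_0$. The definition of $P$ can be written as
\[
P_{\ell+1}=(u_{[b]}\times P_\ell)^{(0)}*(u_{[b]}\times P_\ell)^{(1)}\,,\qquad
P=(u_{[B]}\times P_h)^{(1)}*\dots*(u_{[B]}\times P_h)^{(d/2^h)}\,,
\]
where a superscript denotes the copy with that value of the first coordinate. Put
\[
G_\ell=P_\ell-\delta\,,\qquad F_\ell=u_{[b]}\times G_\ell\,,\qquad H_0=G_0\,,\qquad H_{\ell+1}=F_\ell^{(0)}*F_\ell^{(1)}\,.
\]
All these measures have total mass zero. Since $u_{[b]}\times P_\ell=\delta+F_\ell$, we have
\begin{equation}
\label{eq:rec}
G_{\ell+1}=F_\ell^{(0)}+F_\ell^{(1)}+H_{\ell+1}\,.
\end{equation}
Let $\kappa=44r^2/b<1/3$. By~\eqref{eq:average} with $t=b/r^2$, we have $\|F_\ell\|_*\le\kappa\|G_\ell\|_*$. Also $\|G_0\|=2$, and~\eqref{eq:rec} gives $\|G_{\ell+1}\|_*\le3\|F_\ell\|_*$ whenever $\|F_\ell\|_*\le1$. By induction, $\|F_\ell\|_*\le(3\kappa)^{\ell+1}$. Therefore
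\begin{equation}
\label{eq:H}
\|H_\ell\|_*\le(3\kappa)^{2\ell}\qquad\text{for }\ell\ge1\,.
\end{equation}
Let $U_\ell=[B]\times[b]^{h-\ell}$. Unrolling~\eqref{eq:rec} and using $u_U\times u_V=u_{U\times V}$, we get
\begin{equation}
\label{eq:unroll}
u_{[B]}\times P_h=\delta+\sum_{\ell=0}^h\ \sum_{\beta\in\{0,1\}^{h-\ell}}(u_{U_\ell}\times H_\ell)^{(\beta)}\,.
\end{equation}
The last superscript denotes the copy on the elements with $(\beta_1,\dots,\beta_{h-\ell})=\beta$. These elements make up $2^\ell$ cells.

\paragraph{Replacing the terms.}
Write $\|\nu\|_\omega=\sum_y|\nu(y)|\,\omega(y)$. Say that a measure has \emph{grade} $i$ if it is $Ki^2$-sparse and vanishes below $i$. In particular, $\delta$ has grade $0$ and $\|\delta\|_\omega=1$. We replace each of the other terms of~\eqref{eq:unroll} by an equivalent sum of graded measures on the same cells.

A term with $\ell=0$ is a copy of $u_{U_0}-\delta$ on a single cell, and $|U_0|=Kr^2$. We apply Lemma~\ref{lem:newton} with $t=K$. Then $\sigma_i$ has grade $i$. Within one cell $\omega(y)\le2+|y|/K$, so $\sum_i\|\sigma_i\|_\omega\le110/K$.

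For a term with $1\le\ell\le h$, we apply~\eqref{eq:average} with $t=K/(r^2(2b)^\ell)$. This is a positive integer, because all quantities are powers of two and $r^2(2b)^\ell\le(2b)^{2h}\le K$. Moreover, $|U_\ell|=Kr^2/b^\ell\ge tr^2$ and $tr^2|W_\ell|=K$. The replacement is thus $K$-sparse and has total mass zero, so it has grade $1$. On its support $\omega\le2+2^\ell\le2^{\ell+1}$. By~\eqref{eq:H}, its $\omega$-norm is at most
\[
2^{\ell+1}\cdot\frac{44r^2(2b)^\ell}{K}\cdot(3\kappa)^{2\ell}
=\frac{88r^2}{K}\left(\frac{36\cdot44^2\,r^4}{b}\right)^{\ell}\le\frac1K\,,
\]
where we used $b=2^{23}r^6$ and $88\cdot36\cdot44^2<2^{23}$.

There are $2^h$ terms with $\ell=0$, and fewer than $2^h$ with $\ell\ge1$. So $u_{[B]}\times P_h$ is equivalent to a sum of graded measures whose $\omega$-norms add up to at most $1+111\cdot2^h/K$.

\paragraph{Truncation.}
Substitute this sum for each of the $d/2^h$ factors of $P$, and expand the product. The factors live on disjoint ground sets. By~\eqref{eq:star} and the inequality $i^2+j^2\le(i+j)^2$, grades add under $*$. A product of total grade greater than $r$ is equivalent to zero. Let $\mu$ be the sum of the remaining products. Then $\mu\equiv P$, and $\mu$ is $Kr^2$-sparse.

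Finally, $\omega-1$ is nonnegative and subadditive, so $\omega(y\cup y')\le\omega(y)\,\omega(y')$. The $\omega$-norm is therefore submultiplicative under $*$, and
\[
\|\mu\|_\omega\le\left(1+\frac{111\cdot2^h}{K}\right)^{d/2^h}\le e^{111d/K}=e^{111/128}<3\,.
\]
This completes the proof of Lemma~\ref{lem:imitate}. \qed

\end{document}
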